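# The Identification of Cluster-Specific Effects of an Integer-Valued Treatment from a Common Error Shape under Unmeasured Within- and Between-Cluster Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustered observational data, fixed effect models remove between-cluster confounding, and preference-based instruments remove within-cluster confounding. Neither removes both. We show that both can be removed, even when each cluster has its own treatment effect, outcome level, outcome scale and unrestricted rule for assigning treatment.

We require an integer-valued treatment (e.g., a binary one) whose effect is linear and constant within each cluster, and whose cluster means are continuously distributed. The standardized outcome error must have the same unknown distribution in all clusters. That distribution must have a density and an exponential moment, and must not be uniform modulo any positive number.

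Under these conditions, three large clusters identify their three treatment effects with probability one, while two clusters can fail with probability one. Counterexamples show that the conditions on uniformity, tails and doses cannot be removed. We give a consistent estimator, which is root-$n$ asymptotically normal under a rank condition. Without that condition, the worst-case error can decrease no faster than logarithmically. If the effect and scale are also common to all clusters and doses are bounded, many clusters of four subjects identify the effect, but clusters of three need not.

## 1. Introduction

Patients are usually treated within hospitals, facilities or practices, and unmeasured confounding can arise at both levels. Within a facility, sicker patients may be treated more often. Across facilities, those that treat more often may also give better care in other ways.

Li, Lee, Port and Robinson [1] derived the resulting asymptotic bias of four methods: ordinary least squares, fixed effect models (FE), linear mixed models and preference-based instrumental variable analysis (IVA). All four are generally inconsistent when both types of confounding are present. The analyst must then judge which type dominates.

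This leaves open whether the effect can be recovered without that judgment. In the linear dose model of [1] it cannot, as we recall in Section 3.2. Other strategies restore identification by restricting how the confounder is associated with the treatment, and most also assume that the effect is the same in all groups [2–9]. Both restrictions are doubtful when each facility selects its own patients for treatment and delivers the treatment in its own way.

In this study, we impose neither restriction. We use a treatment given in whole units and an outcome error whose shape is shared by the clusters. Our main result, Theorem 1, holds under the conditions of Section 4.1. It states that, with probability one, the distributions of treatment and outcome in three clusters determine the effect in each of them. We also show that three is the smallest such number, construct estimators, and treat small clusters when the effect and scale are common. All proofs are in the Appendix.

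## 2. Between- and Within-Cluster Confounders

Let $T_{ij}$ and $Y_{ij}$ be the treatment dose and outcome of subject $j=1,\dots,n$ in cluster $i=1,\dots,m$. Let $\Lambda_i$ collect all unmeasured features of cluster $i$. Clusters are independent and identically distributed (i.i.d.). The outcome follows the structural model

$$Y_{ij}=b_i+\beta_iT_{ij}+\sigma_ie_{ij},\tag{1}$$

where the level $b_i$, the causal effect $\beta_i$ and the scale $\sigma_i>0$ are arbitrary functions of $\Lambda_i$. Given $\Lambda_i$, the pairs $(T_{ij},e_{ij})$ are i.i.d., and

$$e_{ij}\mid\Lambda_i\sim F.\tag{2}$$

The law $F$ has mean 0 and variance 1. It is unknown and is the same in every cluster. We write $\varphi$ for its characteristic function.

The *assignment rule* of cluster $i$ is the conditional law of $T_{ij}$ given $(e_{ij},\Lambda_i)$. We do not model it. Its dependence on $e_{ij}$ is within-cluster confounding. Its association with $(b_i,\beta_i,\sigma_i)$ is between-cluster confounding. The mean dose $\mu_i=E(T_{ij}\mid\Lambda_i)$ is the cluster's treatment preference.

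The outcome model of [1] is the case with a common effect and scale. There, $b_i$ contains the between-cluster confounders and $\sigma e_{ij}$ contains the within-cluster confounders. We omit measured confounders; all statements may be read within a stratum of them.

## 3. Methods

### 3.1 Shape-Matching Approach

Let $P_i$ be the law of $(T_{ij},Y_{ij})$ given $\Lambda_i$. This is what the data from cluster $i$ reveal as $n\to\infty$. For a trial effect $\gamma$, let $G_i(\gamma)$ be the law under $P_i$ of the residual $Y-\gamma T$, standardized to mean 0 and variance 1. Thus $G_i(\beta_i)=F$.

Call $(\gamma_1,\dots,\gamma_m)\in\mathbb R^m$ *compatible* if

$$G_1(\gamma_1)=\dots=G_m(\gamma_m).$$

A vector is compatible exactly when $P_1,\dots,P_m$ can be written in the form (1)–(2) with those effects and some error law. We say that the effects are *identified* if $\boldsymbol\beta=(\beta_1,\dots,\beta_m)$ is the only compatible vector.

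Let $\psi_i(\gamma;t)$ be the characteristic function of $G_i(\gamma)$, let $\omega$ be the standard normal density, and put

$$L(\gamma_1,\dots,\gamma_m)=\sum_{i<l}\int|\psi_i(\gamma_i;t)-\psi_l(\gamma_l;t)|^2\,\omega(t)\,dt.$$

The zeros of $L$ are the compatible vectors. Define $\widehat L$ by replacing each $P_i$ with the empirical law in cluster $i$. Each term of $\widehat L$ is then a Gaussian-kernel two-sample statistic [10] for standardized residuals.

Let $\Gamma$ be a nondegenerate compact interval containing the effects. The *shape-matching estimator* $\widehat{\boldsymbol\beta}$ is a measurable minimizer of $\widehat L$ over $\Gamma^m$.

### 3.2 Alternative Methods

For comparison, suppose that $\beta_i=\beta$ and that second moments are finite. As $m,n\to\infty$, the biases of FE and IVA converge to

$$\frac{E\{\sigma_i\operatorname{Cov}(T_{ij},e_{ij}\mid\Lambda_i)\}}{E\{\operatorname{Var}(T_{ij}\mid\Lambda_i)\}}\qquad\text{and}\qquad\frac{\operatorname{Cov}(\mu_i,b_i)}{\operatorname{Var}(\mu_i)}.\tag{3}$$

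These are the counterparts of the formulae in [1].

In [1] the dose is $T_{ij}=a_i+u_{ij}$, with $(u_{ij},e_{ij})$ independent of the cluster. For every $\gamma$,

$$Y_{ij}-\gamma T_{ij}=\{b_i+(\beta-\gamma)a_i\}+\{\sigma e_{ij}+(\beta-\gamma)u_{ij}\}.$$

Every common value $\gamma$ is therefore compatible, so a positive result must use a feature that this dose model lacks.

## 4. Identification in the Presence of Unmeasured Confounders

### 4.1 Assumptions on the True Model

A variable $X$ *has an exponential moment* if $E\exp(c|X|)<\infty$ for some $c>0$.

- **A1.** $F$ has a density and an exponential moment.
- **A2.** There is no $d>0$ for which $e_{ij}$ modulo $d$ is uniformly distributed. Equivalently, for every $\tau>0$ there is an integer $k\ge1$ with $\varphi(k\tau)\ne0$.
- **A3.** $T_{ij}$ is integer-valued and, given $\Lambda_i$, has an exponential moment.
- **A4.** The distribution of $\mu_i$ has no atoms.

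Normal, logistic, Laplace and gamma errors satisfy A1 and A2. Binary treatments and bounded doses dispensed in a fixed unit satisfy A3. Assumption A4 says that preferences vary continuously across clusters. These assumptions concern only the true model, and competing models are not required to satisfy them.

### 4.2 When Three Large Clusters Are Observed

**Theorem 1.** *Assume (1), (2) and A1–A4. If $m\ge3$, then with probability one $\boldsymbol\beta$ is the only compatible vector. Hence $P_1,\dots,P_m$ determine $F$ and every $(b_i,\beta_i,\sigma_i)$.*

*More precisely, under A1–A3 there are countable sets $E_1$, $E_2$ and $E_3$, depending only on $F$, on $(F,P_1)$ and on $(F,P_1,P_2)$ respectively, such that $(\beta_1,\beta_2,\beta_3)$ is identified whenever $\mu_i\notin E_i$ for $i=1,2,3$.*

The exceptional sets restrict only one number per cluster, its mean dose. The assignment rules may otherwise be chosen adversarially.

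The proof rests on the following fact. A wrong trial effect produces a residual proportional to $e+dT$, up to a constant, with $d\neq0$. We show that any given shape can be produced in this way at only countably many mean doses, however $d$ and the rule are chosen. The first cluster supplies a curve of candidate shapes. The second reduces that curve to a countable set, and the third removes the remaining false candidates.

### 4.3 When a Condition Is Removed

**Theorem 2.** *In each case below, there is a model (1)–(2) in which, with probability one, some compatible vector has $\gamma_i\ne\beta_i$ for every $i$.*

*(a) There are $m=2$ clusters, $F$ is normal, the treatment is binary, and A1–A4 hold. The competing error law also satisfies A1 and A2.*

*(b) The number $m$ is arbitrary, $F$ is any law satisfying A1 but not A2, and A3 and A4 hold.*

*(c) The number $m$ is arbitrary, $F$ has a density and finite moments up to any prescribed order, the treatment is binary, and A2–A4 hold.*

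*(d) The number $m$ is arbitrary, the doses are $0$, $1$ and any irrational $\theta>1$, and A1, A2 and A4 hold.*

Thus, among error laws satisfying A1, condition A2 is necessary and sufficient for identification in all models satisfying A3 and A4. Assumption A4 cannot simply be deleted either. If all clusters use the same rule, then $\gamma_i=\beta_i-\sigma_i$ is compatible.

### 4.4 Asymptotic Behavior of the Estimator

Define the nonlinear part of the mean assignment curve in cluster $i$ by

$$r_i(x)=E(T_{ij}\mid e_{ij}=x,\Lambda_i)-\mu_i-x\operatorname{Cov}(T_{ij},e_{ij}\mid\Lambda_i).$$

For an integer $K\ge2$, let $\mathcal M(F,K)$ be the class of models (1)–(2) with error law $F$ in which $T_{ij}\in\{0,\dots,K\}$, $\beta_i\in\Gamma$, $1/K\le\sigma_i\le K$, and $\mu_i$ has a density bounded by $K$.

**Theorem 3.** *Assume (1), (2), A1–A4 and $\beta_i\in\Gamma$. Fix $m\ge3$ and let $n\to\infty$.*

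*(a) $\widehat{\boldsymbol\beta}\to\boldsymbol\beta$ almost surely.*

*(b) For every $\varepsilon>0$, $\sup_{\mathcal M(F,K)}\Pr(|\widehat{\boldsymbol\beta}-\boldsymbol\beta|>\varepsilon)\to0$.*

*(c) Suppose that $\boldsymbol\beta$ is interior to $\Gamma^m$, and that $r_1,\dots,r_m$ are all nonzero and not all proportional in $L^2(F)$. Then, conditionally on almost every such set of clusters, $\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)$ converges to a mean-zero normal law.*

The population average effect can be estimated as well. Split the clusters into triples, discarding at most two, and average all the estimated effects. By (a) and bounded convergence, $E|\widehat\beta_i-\beta_i|\to0$ at a speed that does not depend on $m$. The average is therefore consistent for $E(\beta_i)$ as $m,n\to\infty$ at any relative rate.

Over all assignment rules, convergence is necessarily slow, even if $F$ is known.

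**Theorem 4.** *Let $F$ be standard normal and $0<c<\pi$. For any estimators $\widetilde\beta_1$,*

$$\liminf_{mn\to\infty}\ \sup_{\mathcal M(F,K)}\Pr\left\{|\widetilde\beta_1-\beta_1|\ge \frac{c}{\sqrt{\log(mn)}}\right\}\ge\frac12 .$$

### 4.5 When Clusters Are Small

Now let $n$ be fixed and $m\to\infty$, so that no $P_i$ can be estimated. As in [1], assume that $\beta_i=\beta$ and $\sigma_i=\sigma$.

For two distinct clusters, let $R_j$ and $\widetilde R_j$ be the residuals $Y-\gamma T$ of their $j$th subjects. With $\mathcal K(x,y)=\exp\{-(x^2+y^2)/2\}$, define

$$\begin{aligned}q(\gamma)={}&\mathcal K(R_1-R_2+\widetilde R_1-\widetilde R_2,\ R_3-R_4+\widetilde R_1-\widetilde R_2)\\&-\mathcal K(R_1-R_3-\widetilde R_1+\widetilde R_3,\ R_2-R_3-\widetilde R_2+\widetilde R_3).\end{aligned}$$

Let $Q(\gamma)=Eq(\gamma)$, and let $\widehat Q$ average $q$ over ordered pairs of distinct clusters. Let $\check\beta$ minimize $\widehat Q$ over $\Gamma$.

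**Theorem 5.** *Assume (1), (2) and A1–A4, with bounded doses, a common effect $\beta\in\Gamma$ and a common scale.*

*(a) If $n\ge4$, every model (1)–(2) with a common effect and scale that gives the same law for a cluster's data has effect $\beta$. Moreover, $\check\beta$ is consistent as $m\to\infty$.*

*(b) Suppose in addition that $\beta$ is interior to $\Gamma$, and that $E(T_{ij}\mid e_{ij},\Lambda_i)$ is not the sum of a function of $e_{ij}$ and a function of $\Lambda_i$. Then $\sqrt m(\check\beta-\beta)$ converges to a mean-zero normal law.*

*(c) If $n=3$, then for every $\delta>0$ there are two binary-treatment models, each satisfying A1–A4 with a common effect and scale, whose effects differ by $\delta$ and whose data have the same law.*

## 5. An Example

Consider a thresholded version of the dose model in [1]:

$$T_{ij}=1\{a_i+u_{ij}>0\},\qquad Y_{ij}=b_i+\beta T_{ij}+\sigma e_{ij}.$$

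Let $(u_{ij},e_{ij})$ be standard bivariate normal with correlation $\rho$, where $0<|\rho|<1$. Let $(a_i,b_i)$ be an independent normal pair with $a_i\sim N(0,1)$.

By (3), the FE bias is $3\sigma\rho/\sqrt\pi$ and the IVA bias is $6\operatorname{Cov}(a_i,b_i)/\sqrt\pi$. If $\sigma\rho=2\operatorname{Cov}(a_i,b_i)$, the two methods agree and both are wrong.

Assumptions A1–A4 hold, because $\mu_i=\Phi(a_i)$ is uniform. The assignment curve is $p_i(x)=\Phi\{(a_i+\rho x)/\sqrt{1-\rho^2}\}$. It is bounded and nonconstant, so $r_i\ne0$.

If $r_1=cr_2$, then $p_1-cp_2$ is bounded and affine, and hence constant. Both curves have range $(0,1)$, so $p_1=p_2$ or $p_1=1-p_2$. This has probability zero by A4. Theorem 3(c) therefore applies when the effect is interior to $\Gamma$. The same argument covers logistic rules, and cluster-specific effects, scales and nonzero correlations.

Theorem 5(b) also applies, since $p_1-p_2$ is nonzero but vanishes at infinity, and so is not constant.

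## 6. Discussion

Under A1–A4, unmeasured confounding at both levels does not prevent identification of the effects in model (1)–(2). This holds even when the effects differ among clusters.

The closest earlier methods use differences among groups in place of a valid instrument. Rigobon [2] and Lewbel [3] use heteroscedasticity together with a restriction on the covariance between the two errors. Tchetgen Tchetgen, Sun and Walter [4] restrict the interaction between group and confounder in the treatment model. Liu et al. [5] assume a homogeneous selection odds ratio. Methods for multiple environments assume invariant inner products [6], linear models with independent noise terms [7], or that contrasts of regression functions determine the confounding bias [8]. Tian and Zhi [9] restrict shifts in a first-stage disturbance. All of these estimate an effect shared by the groups.

Work on cluster-specific slopes assumes no within-cluster confounding [11] or uses instruments [12]. Other methods could be applied to one cluster at a time, but they specify the treatment equation, through joint normality [13] or an additive latent confounder [14]. To our knowledge, no published result identifies cluster-specific effects with an unknown error law and unrestricted assignment rules. Our assumptions are not nested with those above, since we restrict the whole shape of the outcome error.

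Several of our ingredients are established. Invariance of an error distribution underlies the methods of Athey and Imbens [15] and Peters, Bühlmann and Meinshausen [16]. Evaluating a characteristic function at the frequencies of a lattice is classical in the theory of rounding, where the criterion for uniformity in A2 appears [17]. Using replicates to separate a shared term from independent errors goes back to Kotlarski [18].

The results have limitations. Effects are linear in dose and constant within a cluster, and A1 excludes discrete outcomes. Differences in case mix that change the shape of the error would violate (2). Theorem 4 shows that some assignment rules leave very little information, and we have not proved a matching upper bound on the worst-case error. We have also not studied finite-sample performance.

## References

1. Li Y, Lee Y, Port FK, Robinson BM. The impact of unmeasured within- and between-cluster confounding on the bias of effect estimators from fixed effects, mixed effects and instrumental variable models. arXiv:2005.09780.
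2. Rigobon R. Identification through heteroskedasticity. *Rev Econ Stat* 2003.
3. Lewbel A. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J Bus Econ Stat* 2012.
4. Tchetgen Tchetgen E, Sun B, Walter S. The GENIUS approach to robust Mendelian randomization inference. *Stat Sci* 2021.
5. Liu Z, Ye T, Sun B, Schooling M, Tchetgen Tchetgen E. On Mendelian randomisation mixed-scale treatment effect robust identification (MR MiSTERI) and estimation for causal inference. arXiv:2009.14484.
6. Rothenhäusler D, Bühlmann P, Meinshausen N. Causal Dantzig. *Ann Stat* 2019.
7. Kivva Y, Akbari S, Salehkaleybar S, Kiyavash N. Causal effect identification in heterogeneous environments from higher-order moments. arXiv:2506.11756.
8. Schur F, Kühne L, von Kügelgen J, Peters J. Outstrumental variable regression. arXiv:2611.00266.
9. Tian X, Zhi N. Identification via distributional shifts without exclusion restrictions. arXiv:2609.13026.
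10. Gretton A, Borgwardt KM, Rasch MJ, Schölkopf B, Smola A. A kernel two-sample test. *J Mach Learn Res* 2012.
11. Arellano M, Bonhomme S. Identifying distributional characteristics in random coefficients panel data models. *Rev Econ Stud* 2012.
12. Laage L. A correlated random coefficient panel model with time-varying endogeneity. arXiv:2003.09367.
13. Heckman JJ. Dummy endogenous variables in a simultaneous equation system. *Econometrica* 1978.
14. Lewbel A, Schennach SM, Zhang L. Identification of a triangular two equation system without instruments. *J Bus Econ Stat* 2024.
15. Athey S, Imbens GW. Identification and inference in nonlinear difference-in-differences models. *Econometrica* 2006.
16. Peters J, Bühlmann P, Meinshausen N. Causal inference by using invariant prediction. *J R Stat Soc B* 2016.
17. Sripad AB, Snyder DL. A necessary and sufficient condition for quantization errors to be uniform and white. *IEEE Trans Acoust Speech Signal Process* 1977.
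18. Kotlarski I. On characterizing the gamma and the normal distribution. *Pacific J Math* 1967.

## Appendix: Proofs in the Presence of Both Types of Confounding

We write $\mathrm i=\sqrt{-1}$ and use two standard facts. A nonzero real-analytic function on an interval has isolated zeros. A law with an exponential moment has a real-analytic characteristic function and is determined by its moments.

Under A1 and A3, $e+dT$ is never constant, because $e$ has a density and $T$ takes countably many values. Hence $G_i(\gamma)$ is defined for all $\gamma$, and it has an exponential moment.

### A.1 Two Lemmas

**Lemma 1.** *Let $f_1,f_2,\dots$ and $g_1,g_2,\dots$ be real-analytic functions on open intervals $I$ and $J$ respectively. Suppose that some $f_k$ and some $g_l$ are nonconstant. Put*

$$S=\{(x,y)\in I\times J: f_k(x)=g_k(y)\text{ for all }k\}.$$

*If $S_0\subset S$ is uncountable, then $S$ contains an arc $x=h(y)$ through a point of $S_0$, where $h$ is real-analytic on an open interval and $h'\ne0$.*

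*Proof.* For a suitable constant $c$, both $f=f_k+cf_l$ and $g=g_k+cg_l$ are nonconstant. On $S$ we have $f(x)=g(y)$. The level sets and critical sets of $f$ and $g$ are countable, so only countably many points of $S$ satisfy $f'(x)g'(y)=0$.

Delete these points from $S_0$. The remaining set is uncountable, so it contains one of its own accumulation points, say $(x_0,y_0)$. Near this point, $f(x)=g(y)$ is equivalent to $x=h(y)$, where $h=f^{-1}\circ g$ is analytic and $h'\neq0$. The zeros of each $f_k\circ h-g_k$ accumulate at $y_0$. Each of these functions therefore vanishes on the interval where $h$ is defined. ∎

**Lemma 2.** *Let $F$ satisfy A1 and A2. Let $G$ have mean 0, variance 1 and an exponential moment. There is a countable set $\mathcal E(G)$, depending only on $F$ and $G$, with the following property. Suppose that $e\sim F$, that $T$ is integer-valued with finite variance, and that $d\ne0$. If the standardized law of $e+dT$ is $G$, then $E(T)\in\mathcal E(G)$.*

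*Proof.* Let $\psi$ be the characteristic function of $G$, and let $\lambda$ be the standard deviation of $e+dT$. Put

$$\tau=2\pi/|d|,\qquad u=\lambda\tau,\qquad \nu=\operatorname{sign}(d)E(T).$$

For every integer $k$, we have $\exp(\mathrm ik\tau dT)=1$. Whatever the dependence between $T$ and $e$, it follows that

$$\psi(ku)=\varphi(k\tau)\exp(-2\pi\mathrm ik\nu),\qquad k=1,2,\dots.\tag{4}$$

By A2, a fixed pair $(\tau,u)$ satisfies (4) for only countably many $\nu$.

Let $N=|\varphi|^2$ and $M=|\psi|^2$. These functions are real-analytic, and $N''(0)=M''(0)=-2$. Every pair satisfying (4) lies in

$$S=\{(\tau,u)\in(0,\infty)^2:N(k\tau)=M(ku)\text{ for all }k\ge1\}.$$

*Step 1: only countably many points of $S$ have $\tau\ne u$.* Suppose otherwise. Lemma 1 gives a positive analytic function $h$ on an open interval $J\subset(0,\infty)$. It has $h'\ne0$, is not the identity, and satisfies

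$$N\{kh(u)\}=M(ku),\qquad u\in J,\ k\ge1.\tag{5}$$

Let $\Delta(u)=h(u)-uh'(u)$. If $\Delta\equiv0$, then $h(u)=cu$ with $c>0$. By analyticity, $N(cu)=M(u)$ on $\mathbb R$. Second derivatives at zero give $c=1$, a contradiction.

There is thus a nondegenerate compact interval $J_1\subset J$ on which $\Delta$ has a fixed sign $\epsilon\in\{-1,1\}$ and $|\Delta|\ge c_0>0$. Choose a nondegenerate closed interval $J_0$ in its interior. Then $h(J_0)=[\alpha_1,\alpha_2]$ with $0<\alpha_1<\alpha_2$.

The intervals $[k\alpha_1,k\alpha_2]$ overlap for large $k$. Hence every $y$ above some $y_0$ can be written as $y=kh(u)$, with $u\in J_0$ and an integer $k\ge y/\alpha_2$. Increase $y_0$ so that $k\ge2$ and $ku/x\in J_1$ for all $x\in[k-1,k+1]$. Define

$$y^*=(k+\epsilon)\,h\!\left(\frac{ku}{k+\epsilon}\right).$$

Two applications of (5) give $N(y^*)=M(ku)=N(y)$. The derivative of $x\,h(ku/x)$ with respect to $x$ is $\Delta(ku/x)$, so $y^*\ge y+c_0$.

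The zeros of $N$ are isolated, so we may start at a point $y>y_0$ with $N(y)>0$. Iteration gives points tending to infinity at which $N$ has the same positive value. Since $F$ has a density, this contradicts the Riemann–Lebesgue lemma.

*Step 2: solutions with $\tau=u$.* By (4) with $k=1,2$, such a $\tau$ is a zero of the analytic function

$$H(t)=\psi(2t)\varphi(t)^2-\psi(t)^2\varphi(2t).$$

If $H\not\equiv0$, there are only countably many such $\tau$.

If $H\equiv0$, then near zero the ratio $\chi=\psi/\varphi$ satisfies $\chi(2t)=\chi(t)^2$. Both laws have mean zero, so $\chi(t)=1+O(t^2)$. For small $t$,

$$\chi(t)=\chi(2^{-j}t)^{2^j}\longrightarrow1\qquad(j\to\infty).$$

By analyticity, $\psi=\varphi$ everywhere. Then (4) and A2 force $\nu$ to be rational.

In all cases, only countably many $\nu$ occur in solutions of (4). Let $\mathcal E(G)$ consist of these values and their negatives. ∎

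### A.2 Proof of Theorem 1

The law $G_i(\gamma)$ is the standardized law of $e+dT$ with $d=(\beta_i-\gamma)/\sigma_i$. By Lemma 2,

$$G_i(\gamma)=G\ \text{ and }\ \mu_i\notin\mathcal E(G)\quad\Longrightarrow\quad\gamma=\beta_i.\tag{6}$$

Define the countable sets

$$E_1=\mathcal E(F),\qquad E_2=\mathcal E(F)\cup\bigcup_{\gamma\in\mathbb Q}\mathcal E\{G_1(\gamma)\}.$$

Suppose that $\mu_1\notin E_1$ and $\mu_2\notin E_2$. For $i=1,2$, (6) shows that $G_i(\gamma)=F$ only at $\gamma=\beta_i$.

Let $S=\{(x,y):G_1(x)=G_2(y)\}$. If $(x,y)\in S$ and $x$ is rational, then (6) gives $y=\beta_2$. Then $G_1(x)=F$, and so $x=\beta_1$. The projection of $S$ on its first coordinate therefore contains no interval.

Let $f_k(x)$ and $g_k(y)$ be the $k$th moments of $G_1(x)$ and $G_2(y)$. Each is a polynomial divided by a power of a strictly positive polynomial, and so is real-analytic on $\mathbb R$. The moments determine these laws. Thus each family has a nonconstant member, and $S$ has the form in Lemma 1. If $S$ were uncountable, that lemma would place an interval in its first projection. Hence $S$ is countable, and so is

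$$E_3=\bigcup_{(x,y)\in S}\mathcal E\{G_1(x)\}.$$

Suppose that $\mu_3\notin E_3$ and that $(\gamma_1,\gamma_2,\gamma_3)$ is compatible. Then $(\gamma_1,\gamma_2)\in S$, and (6) gives $\gamma_3=\beta_3$. The common law is therefore $F$, which gives $\gamma_1=\beta_1$ and $\gamma_2=\beta_2$.

It remains to prove the probability statement. The failure event is the union over integers $l\ge1$ of the events

$$\min\{L(\boldsymbol\beta+x):1/l\le|x|\le l\}=0.$$

It is measurable because $L$ is continuous in its argument and measurable in the cluster states. By A4, each $\mu_i$ avoids any fixed countable set almost surely. Integrating successively over $\Lambda_3$, $\Lambda_2$ and $\Lambda_1$ shows that failure has probability zero.

For $m>3$, apply this result to every triple. Finally, $b_i$, $\sigma_i$ and $F$ are the mean, standard deviation and standardized law of $Y-\beta_iT$ under $P_i$. ∎

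### A.3 Proof of Theorem 2

In each case we construct nonzero $d_i$ for which the laws of $e+d_iT$ in the different clusters agree up to translation. Then $\gamma_i=\beta_i-\sigma_id_i$ is compatible. In (c) and (d) the error is left unstandardized, which affects only the levels and the scale of $d_i$.

**(a)** Let $f$ be the standard normal density, let $c=f(2)$, and let $a_i$ be uniform on $(1,2)$. Treat a subject with probability $c\,1\{0<e<a_i\}/f(e)$. Then $\mu_i=ca_i$. For $d>0$, the density of $e+dT$ in cluster $i$ is

$$f+c\,\{1_{(0,a_i+d)}-1_{(0,a_i)}-1_{(0,d)}\}.$$

This is symmetric in $a_i$ and $d$, so we take $d_1=a_2$ and $d_2=a_1$.

The common law satisfies A1. Its characteristic function is $\varphi(t)+c\,p(t)/(\mathrm it)$, where $p(t)=\{\exp(\mathrm ia_1t)-1\}\{\exp(\mathrm ia_2t)-1\}$. If it vanished at all $k\tau$, then $p(k\tau)$ would be a nonzero almost periodic sequence tending to zero. This is impossible, so A2 holds.

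**(b)** Let $e$ be uniform modulo $d$, and let $s_i$ be uniform on $(0,1)$. Given $s_i$, the variable $e+ds_i$ is also uniform modulo $d$. By conditioning on a common residue, we can couple $e\sim F$ with $e^*\sim F$ so that $e^*+ds_i\equiv e$ modulo $d$.

Put $T=(e^*-e)/d+s_i$. This variable is integer-valued, has an exponential moment, and has mean $s_i$. Moreover, $e+dT=e^*+ds_i$, as required.

**(c)** Let $e$ have density $f(x)\propto(1+|x|)^{-p}$, with $p>3$ as large as desired. This is a scale mixture of Laplace densities, so $\varphi>0$ and A2 holds.

Let $\kappa$ be a probability density in the Schwartz class whose characteristic function $\widehat\kappa$ is supported in $[-1,1]$. For $0<d\le1$, define a real Schwartz function $\kappa_d$ by

$$\widehat\kappa_d(t)=\widehat\kappa(t)\,\frac{\mathrm idt}{\exp(\mathrm idt)-1}.$$

As $d\to0$, $\kappa_d\to\kappa$ in the Schwartz topology. Also,

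$$(1+|y|)^{-p}\le f(x-y)/f(x)\le(1+|y|)^p.$$

Thus $(f*\kappa)/f$ is bounded above and away from zero, and $\{f*(\kappa_d-\kappa)\}/f\to0$ uniformly. So there are $d_0,C>0$ such that $0\le f*\kappa_d\le Cf$ for all $d\le2d_0$.

Let $\eta=d_0/C$, and let $d_i$ be uniform on $(d_0,2d_0)$. Treat a subject with probability $\eta(f*\kappa_{d_i})(e)/\{d_if(e)\}$. Then $\mu_i=\eta/d_i$ has no atoms. The characteristic function of $e+d_iT$ is

$$\varphi(t)+\{\exp(\mathrm id_it)-1\}\frac{\eta}{d_i}\varphi(t)\widehat\kappa_{d_i}(t)=\varphi(t)\{1+\mathrm i\eta t\widehat\kappa(t)\},$$

which does not depend on the cluster.

**(d)** Let $B$ equal $1$ or $\theta$ with equal probabilities, and given $B$ let $e$ be uniform on $(0,B)$. For $t\neq0$,

$$\varphi(t)=\frac{\theta\{\exp(\mathrm it)-1\}+\exp(\mathrm i\theta t)-1}{2\mathrm i\theta t}.$$

The numerator has negative real part because $\theta$ is irrational, so A2 holds.

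Let $s_i$ be uniform on $(0,1)$ and put $T=B\,1\{e<s_i\}$. Then $\mu_i=s_i$. Given $B$, the variable $e+T$ is uniform on $(s_i,s_i+B)$. Thus $e+T$ has the law of $e+s_i$. ∎

### A.4 Proof of Theorem 3

Let $Z(\gamma)$ be the standardized residual. Both $Z(\gamma)$ and $\partial_\gamma Z(\gamma)$ are affine in $(T,Y)$. Their coefficients are continuous in $\gamma$ and in the first two moments, wherever the residual variance is positive. Furthermore,

$$\partial_\gamma\psi_i(\gamma;t)=\mathrm it\,E[\partial_\gamma Z(\gamma)\exp\{\mathrm itZ(\gamma)\}].$$

Suppose that a sequence of laws converges to $P_i$ weakly and in second moments. The corresponding functions $\psi$ and $\partial_\gamma\psi$ converge for each $t$, along every convergent sequence of values of $\gamma$. They are eventually bounded by $C(1+|t|)$. By dominated convergence and compactness, both converge in $L^2(\omega)$, uniformly on $\Gamma$.

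**(a)** The empirical laws converge in this sense almost surely, so $\widehat L\to L$ uniformly on $\Gamma^m$. By Theorem 1, the continuous function $L$ has its only zero at $\boldsymbol\beta$. Hence $\widehat{\boldsymbol\beta}\to\boldsymbol\beta$.

**(b)** Since $\widehat L$ does not depend on the levels, take $b_i=0$. Describe a cluster by $\xi=(\beta_i,\sigma_i,\text{law of }(T,e))$. In $\mathcal M(F,K)$, this ranges over a compact metric space on which $\mu$ is continuous.

Suppose that (b) fails along a sequence of models and sample sizes $n_l\to\infty$. Pass to a subsequence on which the laws of $\xi$ converge weakly. The bound on the density of $\mu$ is preserved, so Theorem 1 applies to the limiting model. By the Skorokhod representation theorem, we may assume that $\xi_i^{(l)}\to\xi_i$ almost surely, independently over $i$.

Condition on these sequences. Fourth moments are uniformly bounded. By Chebyshev's inequality, the empirical laws converge in probability, weakly and in second moments, to the limiting $P_i$. The argument in (a) then gives $\widehat{\boldsymbol\beta}\to\boldsymbol\beta$ in probability. Since also $\boldsymbol\beta^{(l)}\to\boldsymbol\beta$, bounded convergence gives a contradiction.

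**(c)** Condition on the clusters. Write $L=\|\Psi\|^2$, where $\Psi=(\psi_i-\psi_l)_{i<l}$ takes values in a product of copies of $L^2(\omega)$, regarded as a real Hilbert space. Let $D$ be the derivative of $\Psi$ at $\boldsymbol\beta$.

At $\gamma=\beta_i$, we have $\partial_\gamma Z=-\{T-\mu_i-e\operatorname{Cov}(T,e)\}/\sigma_i$. Therefore

$$\partial_\gamma\psi_i(\beta_i;t)=-\frac{\mathrm it}{\sigma_i}E\{r_i(e)\exp(\mathrm ite)\}.$$

By uniqueness of Fourier transforms, $Dx=0$ if and only if all the functions $x_ir_i/\sigma_i$ coincide. If their common value is nonzero, all the $r_i$ are proportional, which is excluded. If it is zero, then $x=0$. Thus $D$ is injective.

A Taylor expansion in the sample mean and variance gives, with remainder $o_p(n^{-1/2})$ in $L^2(\omega)$,

$$\widehat\psi_i(\beta_i;t)-\varphi(t)\approx\frac1n\sum_{j}\left\{\exp(\mathrm ite_{ij})-\varphi(t)-\mathrm it\varphi(t)e_{ij}-\tfrac12t\varphi'(t)(e_{ij}^2-1)\right\}.$$

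The summands are i.i.d. with mean zero and finite expected squared norm. By the central limit theorem in Hilbert space, $\sqrt n\,\widehat\Psi(\boldsymbol\beta)$ has a mean-zero Gaussian limit.

Consistency and uniform convergence of the derivatives give

$$\widehat\Psi(\widehat{\boldsymbol\beta})=\widehat\Psi(\boldsymbol\beta)+\{D+o_p(1)\}(\widehat{\boldsymbol\beta}-\boldsymbol\beta).$$

Substituting this in the first-order condition yields

$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=-(D^*D)^{-1}D^*\sqrt n\,\widehat\Psi(\boldsymbol\beta)+o_p(1).\qquad∎$$

### A.5 Proof of Theorem 4

Put $\delta=2c/\sqrt{\log(mn)}$ and $\eta=\delta^{-1}\exp(-2\pi^2/\delta^2)$. Let $f$ be the standard normal density. By Poisson summation,

$$\Theta(x):=\sum_{k\in\mathbb Z}f(x+k\delta)=\delta^{-1}+O(\eta)$$

uniformly in $x$. Define

$$H(x)=\sum_{k\ge0}f(x-k\delta)\quad(x\le0),\qquad H(x)=\Theta(0)-\sum_{k\ge1}f(x+k\delta)\quad(x\ge0).$$

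This function is continuous and increases from $0$ to $\Theta(0)$.

Let $Z$ have distribution function $H/\Theta(0)$, and let $U$ be independent and uniform on $(0,1)$. The density of $Z+\delta U$ is

$$\widetilde f(x)=\frac{H(x)-H(x-\delta)}{\delta\Theta(0)}=\frac{f(x)+\{\Theta(0)-\Theta(x)\}1_{(0,\delta)}(x)}{\delta\Theta(0)}.$$

Hence $f/\widetilde f=1+O(\eta)$ uniformly.

Give cluster $i$ a preference $s_i$ that is uniform on $(0,1)$. For each subject, set

$$T=1\{U<s_i\},\qquad U^*=U+T-s_i,\qquad e=Z+\delta U,\qquad e^*=Z+\delta U^*.$$

Given $s_i$, the variable $U^*$ is uniform and independent of $Z$, and $T=1\{U^*>1-s_i\}$. Both $e$ and $e^*$ thus have density $\widetilde f$. For $\beta$ interior to $\Gamma$, define

$$Y=\beta T+e=\delta s_i+(\beta-\delta)T+e^*.$$

Form two models by reweighting each subject's conditional law, once by $f(e)/\widetilde f(e)$ and once by $f(e^*)/\widetilde f(e^*)$. Both have standard normal errors, and their effects are $\beta$ and $\beta-\delta$.

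For small $\delta$, the reweighted densities of $U$ and $U^*$, respectively, are at least $1/2$ and do not depend on $s_i$. Thus $\mu_i$ increases with $s_i$ at rate at least $1/2$, and its density is at most 2. Both models therefore belong to $\mathcal M(F,K)$.

Given the preferences, the squared Hellinger distance between the models is $O(\eta^2)$ per subject. For the whole sample it is

$$O(mn\eta^2)=O\{\delta^{-2}(mn)^{1-\pi^2/c^2}\}\to0.$$

The total variation distance also tends to zero. An estimator cannot be at distance less than $\delta/2$ from both effects, so its two error probabilities sum to at least $1-o(1)$. ∎

### A.6 Proof of Theorem 5

**(a)** Let $A(t)=E[\exp\{\mathrm it(Y-\gamma T)\}\mid\Lambda]$. Define

$$V(\gamma;s,t)=E|A(s)A(t)|^2\;E|A(s+t)|^2-\big|E\{A(s)A(t)\overline{A(s+t)}\}\big|^2.$$

This is the Gram determinant of the random variables $A(s)A(t)$ and $A(s+t)$. It is continuous and nonnegative, and it vanishes exactly when they are linearly dependent. Conditional independence of the subjects and the formula for the normal characteristic function give

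$$Q(\gamma)=\iint V(\gamma;s,t)\,\omega(s)\omega(t)\,ds\,dt.$$

In any model with common effect $\gamma$ and common scale, both random variables are deterministic multiples of $\exp\{\mathrm i(s+t)b_i\}$. Hence $Q(\gamma)=0$. Since $Q$ is determined by the law of four subjects, it suffices to show that $Q$ vanishes only at $\beta$.

Suppose that $Q(\gamma)=0$. Then, for $(s,t)$ near zero,

$$A(s)A(t)=c(s,t)A(s+t)$$

almost surely, where $c$ is nonrandom and continuous with $c(0,0)=1$. By continuity, one null set serves for all these $(s,t)$.

For any two cluster states outside that set, the ratio $\chi$ of their functions $A$ satisfies $\chi(s+t)=\chi(s)\chi(t)$ near zero. Thus $\chi(t)=\exp(\mathrm iat)$ near zero, where $a$ is the difference of the residual means. By analyticity, the two residual laws are translates.

It follows that $G_i(\gamma)$ almost surely equals one law $G$. By A4, $\mu_i\notin\mathcal E(G)$ almost surely, and (6) gives $\gamma=\beta$.

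Because doses are bounded, $q$ and its first three derivatives in $\gamma$ are bounded. The law of large numbers for U-statistics gives uniform convergence on $\Gamma$ of $\widehat Q$ and its first two derivatives. Consistency follows.

**(b)** We have $Q'(\beta)=0$, so $\sqrt m\,\widehat Q'(\beta)$ has a mean-zero normal limit by the central limit theorem for U-statistics. By a Taylor expansion of the first-order condition, it suffices to prove that $Q''(\beta)>0$.

Let $\delta=\beta-\gamma$. For $t$ near zero, put $z(t)=E\{T\exp(\mathrm it\sigma e)\mid\Lambda\}/\varphi(\sigma t)$. Then

$$A(t)=\exp(\mathrm itb)\,\varphi(\sigma t)\{1+\mathrm i\delta t\,z(t)+O(\delta^2)\}.$$

Write $W(t)=t\{z(t)-Ez(t)\}$. Expanding the Gram determinant gives

$$V=\delta^2\,|\varphi(\sigma s)\varphi(\sigma t)\varphi(\sigma s+\sigma t)|^2\,E|W(s)+W(t)-W(s+t)|^2+O(|\delta|^3).$$

The function $\partial_\gamma^2V(\beta;s,t)$ is continuous, nonnegative and polynomially bounded. If $Q''(\beta)=0$, it vanishes identically. Then $W$ is almost surely additive near zero, so $z(t)-Ez(t)=\mu-E\mu$ there.

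Multiply by $\varphi(\sigma t)$ and extend to all $t$ by analyticity. Uniqueness of Fourier transforms gives

$$E(T\mid e,\Lambda)=E(T\mid e)+\mu-E\mu,$$

which contradicts the hypothesis.

**(c)** Let $f$ be the logistic density, and put $f_k(x)=f(x-k\delta)$. For real $(v,w)$, define the subdensities of a variable $R$ on $\{T=0\}$ and $\{T=1\}$ by

$$g_0=\tfrac23(1-w)f_0+(v-\tfrac13w)f_1,\qquad g_1=(\tfrac13+\tfrac23w-v)f_0+\tfrac13wf_1.$$

Since $\exp(-\delta)\le f_1/f_0\le\exp(\delta)$, both are positive when $(v,w)$ is near $(0,0)$ or $(1,1)$. Put $Y=\beta T+R$. Direct addition shows that:

- the treatment probability is $\frac13+w-v$;
- $Y-\beta T$ has density $(1-v)f_0+vf_1$;
- $Y-(\beta-\delta)T$ has density $(1-w)(2f_0+f_1)/3+w(2f_1+f_2)/3$.

Let $S$ be a uniform random sign. Let $X$ be independent of $S$, without atoms, supported close to 1, and with $EX^2=1$. Draw the cluster state in one of two ways:

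$$(2v-1,\,2w-1)=S(1,X)\qquad\text{or}\qquad(2v-1,\,2w-1)=S(X,1).$$

In the first model $v\in\{0,1\}$. It has effect $\beta$, level $\delta v$ and error density $f_0$. In the second model $w\in\{0,1\}$. It has effect $\beta-\delta$, level $\delta w$ and error density $(2f_0+f_1)/3$.

Both errors have exponential moments and nonvanishing characteristic functions. In both models the treatment probability has no atoms. After standardizing the errors, both models satisfy A1–A4.

The conditional joint density of three subjects is a polynomial of degree at most three in $(2v-1,2w-1)$. Under both models, all moments of odd total degree vanish, both squares have mean 1, and the cross moment is $EX$. The two laws of the data therefore coincide. ∎
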